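\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Sd}{\S_{d-1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{Prescribed Multivariate Quantile Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a convex body $K\subset\R^d$ and $\alpha\in(1/2,1)$, we ask for a law whose directional quantiles of order $\alpha$ are the support function of $K$. Its quantile surfaces are then the pedal surfaces of $K$, and its Tukey region is $K$. Our main result is that such a law exists for every $K$ if, and only if, $d\le3$. In $\R^3$ no symmetry or smoothness of $K$ is required, and the law can be given a $C^\infty$ density. In $\R^4$ the convex hull of two orthogonal circles is obtained from no law, at no level. Smooth bodies of positive curvature are obtained in all dimensions. Along the way we show that the radial function of any symmetric convex body in $\R^3$ is an exact mixture, with finite mass, of radial functions of spheroids of unit equatorial radius.
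\end{abstract}

\section{Introduction}

\subsection{Short presentation}

Let $X$ be a random vector in $\R^d$ with law $P$, and let $Y(u,\alpha)$ be the $\alpha$-th quantile of $\sca Xu$. Ahidar-Coutrix and Berthet \cite{AB} gather these numbers into a closed surface seen from an observer $O$. They extend the univariate limit theorems to such surfaces, under assumptions bearing only on the projections of $P$, and they propose to learn about $P$ from the shapes obtained. One would then like to know which shapes are possible. We study this question when all the quantile hyperplanes support one convex body. To our knowledge it has not been raised before.

Section 1 compares the question with earlier work. Definitions and examples are given in Section 2, and the results in Section 3. Section 4 contains the proofs. Two technical lemmas and the classical tools are left to the appendix.

\subsection{Classical approaches}

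The direct approach goes from the law to the body. The intersection of the quantile half-spaces is the Tukey region, or convex floating body, of $P$ (\cite{KM}, \cite{NSW}). Some of these half-spaces may fail to touch it. They all do for symmetric log-concave laws (\cite{MR}, \cite{Bob}), and Brunel \cite{Bru} asks for which laws this holds.

The inverse approach has been developed for all levels at once. Eaton's problem \cite{Eat} asks for which norms there is a non-zero $X$ such that the law of $\sca Xu/\|u\|$ does not depend on $u$. L\'evy's stable laws provide the norms of subspaces of $L_p$, $0<p\le2$. There is no solution for $\ell_\infty^3$ (Misiewicz \cite{Mis}), nor for $\ell_q^3$ with $q>2$ (Lisitsky, and Zastavnyi \cite{Zas}). Koldobsky \cite{Kol} proved that the norm must embed in $L_0$. By Kalton, Koldobsky, Yaskin and Yaskina \cite{KKYY}, every norm on $\R^d$ embeds in $L_0$ if, and only if, $d\le3$.

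\subsection{Motivation}

Firstly, a quantile surface involves a single level, so that the obstructions to Eaton's problem do not apply. Among convex bodies, the stable laws give only the zonoids, which excludes the octahedron and the tetrahedron.

Secondly, the central limit theorem and the Bahadur--Kiefer representation of \cite{AB} require $t\mapsto\P(\sca Xu\le t)$ to be regular near the quantile. One may suspect that this forces the surface to be regular. We show that for $d\le3$ it allows every convex shape.

Lastly, the equation to be solved is linear in $P$. It has $d-1$ variables whereas a density has $d$, so one might expect solutions to exist always. This is false.

\subsection{Principle of the proofs}

By Archimedes' theorem the uniform law on a sphere of $\R^3$ has uniform projections, and so do its affine images. We mix such images. Gardner \cite{Gar} proved that symmetric convex bodies in $\R^3$ are intersection bodies. By Goodey and Weil \cite{GW}, their radial functions are therefore limits of sums of radial functions of ellipsoids. We need an equality instead of a limit, and a finite total mass. The logarithmic representation behind the embedding in $L_0$ gives an equality, but with infinite mass. We truncate it at a height depending on the direction, then repair the error without losing positivity.

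In $\R^4$ we average the equation over tori. This bounds an integral which is infinite as soon as $P$ has mass outside the body.

\section{From quantile surfaces to convex bodies}

\subsection{Directional quantiles}

For $u$ in the unit sphere $\Sd$, write
\[
F(u,t)=\P(\sca Xu\le t),\qquad Y(u,\alpha)=\inf\{t:F(u,t)\ge\alpha\}.
\]
The $\alpha$-th quantile surface seen from $O\in\R^d$ is, as in \cite{AB},
\[
Q(O,\alpha)=\{O+(Y(u,\alpha)-\sca Ou)u:\ u\in\Sd\}.
\]
A convex body $K$ is a compact convex set with non-empty interior. Let $h_K(u)=\max_{x\in K}\sca xu$. The length and the midpoint of the projection of $K$ on $u$ are
\[
w_K(u)=h_K(u)+h_K(-u),\qquad m_K(u)=\tfrac12(h_K(u)-h_K(-u)).
\]

\begin{definition}[Realization]
The law $P$ realizes $K$ at level $\alpha$ if $Y(u,\alpha)=h_K(u)$ for all $u\in\Sd$. It does so regularly if moreover $P$ has a $C^\infty$ density, and $\partial_tF$ exists and is continuous and positive in a neighborhood of the graph of $h_K$.
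\end{definition}

If $P$ realizes $K$ then $K$ is its Tukey region. For every $O$, the set $Q(O,\alpha)$ is the pedal surface of $K$, formed by the projections of $O$ on the supporting hyperplanes. In the regular case each of these hyperplanes cuts off a mass exactly equal to $1-\alpha$, so $K$ is a floating body of $P$ in the sense of Dupin. These notions are translation equivariant, and we always place the origin in the interior of $K$.

\subsection{Mixtures of spheroids}

Let $\cC$ be the cone of functions on $\S_2$ of the form
\[
g(u)=\int_{\R^3}\frac{\pi(dz)}{\sqrt{1+\sca zu^2}},
\]
where $\pi$ is a finite positive measure. We call $\pi(\R^3)$ the mass of the representation. Such a $g$ is even, continuous and bounded by this mass. The cone $\cC$ contains the non-negative constants and is stable under series with summable masses.

\begin{proposition}\label{archi}
For $g\in\cC$ and $T>0$ there is a finite positive measure $\mu$ on $\R^3$ such that
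\[
\mu\{x:\sca xu\le t\}=\tfrac12\mu(\R^3)+t\,g(u),\qquad u\in\S_2,\ |t|\le T.
\]
\end{proposition}

\begin{proof}
Let $U$ be uniform on $\S_2$ and let $P_z$ be the law of $T(I+zz^{\top})^{1/2}U$. Its projection on $u$ is uniform on the centered interval of half-length $T\sqrt{1+\sca zu^2}\ge T$. Take $\mu=2T\int P_z\,\pi(dz)$.
\end{proof}

\subsection{Illustrations and comments}

Independent standard Cauchy coordinates realize the cube $[-1,1]^d$ regularly at level $3/4$. A polytope with $N$ vertices is realized at levels $\alpha>1-1/N$ by the uniform law on its vertices. This realization is not regular, since every quantile hyperplane carries an atom. Our counterexample is
\[
K_*=\{(x_1,x_2)\in\mathbb C^2:\ |x_1|+|x_2|\le1\},\qquad h_{K_*}(u)=\max(|u_1|,|u_2|),
\]
the convex hull of two orthogonal unit circles in $\mathbb C^2=\R^4$.

\section{Results}

\subsection{Smooth bodies}

\begin{theorem}[Smooth bodies]\label{smooth}
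Let $d\ge2$. A convex body in $\R^d$ with $C^\infty$ boundary and positive Gauss curvature is regularly realized at every level $\alpha\in(1/2,1)$.
\end{theorem}

Realizable bodies are thus dense for the Hausdorff distance, in every dimension.

\subsection{The main result}

\begin{theorem}[Critical dimension]\label{main}\leavevmode
\begin{itemize}
\item[(i)] If $d\le3$, every convex body in $\R^d$ is regularly realized at every level $\alpha\in(1/2,1)$.
\item[(ii)] If $d\ge4$, no law realizes $K_*\times[-1,1]^{d-4}$ at any level $\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

No assumption is made on the law in (ii). For the laws built in (i), $F(u,\cdot)$ is affine near $h_K(u)$, uniformly in $u$. Assumptions $(\mathbf A_1)$, $(\mathbf A_2)$ and $(\mathbf A_3)$ of \cite{AB} therefore hold on an interval of levels around $\alpha$.

\begin{remark}
The critical dimension is that of \cite{KKYY}, but the obstruction is different. By Jensen's formula, for independent uniform angles $\theta_1,\theta_2$,
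\[
\log h_{K_*}(u)=\E\log|\re(e^{i\theta_1}u_1+e^{i\theta_2}u_2)|+\log2 .
\]
Thus the norm $h_{K_*}$ does embed in $L_0$. We do not characterize the realizable bodies when $d\ge4$.
\end{remark}

\subsection{Locally uniform projections}

Part (i) comes from the following stronger statement.

\begin{theorem}[Locally uniform projections]\label{flat}
Let $K\subset\R^d$ be a convex body, $d\le3$, and let $T>0$. There are $c>0$ and a law with a $C^\infty$ density such that
\[
F(u,t)=\frac12+c\,\frac{t-m_K(u)}{w_K(u)},\qquad u\in\Sd,\ |t|\le T.
\]
\end{theorem}

In particular, for any norm on $\R^3$ there is an $X$ such that all the variables $\sca Xu/\|u\|$ have the same positive constant density on $[-1,1]$. Eaton's problem thus always has a local solution in $\R^3$, including for the norms of \cite{Mis} and \cite{Zas}, where it has no global one.

\subsection{Representations of norms}

In $\R^3$ the approximation that follows from \cite{Gar} and \cite{GW} becomes an identity.

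\begin{theorem}[Exact mixture]\label{mixture}
For every norm on $\R^3$ there is a finite positive measure $\pi$ on $\R^3$, with $\pi(\{0\})>0$, such that
\[
\frac1{\|u\|}=\int_{\R^3}\frac{\pi(dz)}{\sqrt{|u|^2+\sca zu^2}},\qquad u\ne0 .
\]
\end{theorem}

\begin{corollary}\label{median}
Every norm on $\R^d$ is of the form $\|u\|=\operatorname{median}|\sca Xu|$ for some random vector $X$ if, and only if, $d\le3$.
\end{corollary}

\section{Proofs}

The letter $C$ denotes a finite constant which may change from line to line.

\subsection{Proof of Theorem \ref{smooth}}

For an integrable $f$ put $\cM f(u)=\int_{\sca xu>h_K(u)}f(x)\,dx$. Let $p_\lambda$ be the isotropic Cauchy density with scale $\lambda$. Then $p_1(x)\asymp(1+|x|)^{-d-1}$ and $\cM p_\lambda=\frac12-\frac1\pi\arctan(h_K/\lambda)$.

\paragraph{Step I} We show that for $e\in C^\infty(\Sd)$ there is a smooth $f_e$ with
\begin{equation}\label{inverse}
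\cM f_e=e,\qquad\int f_e=0,\qquad|f_e|\le C\|e\|_{C^{d+2}}\,p_1 .
\end{equation}
Take $\beta\in C_c^\infty((0,\infty))$ equal to $1$ on the range of $h_K$, and set $\phi(u,t)=e(u)\beta(t)-e(-u)\beta(-t)$. Since $\partial_t\phi$ is even in $(u,t)$, the formula
\[
\widehat{f_e}(ru)=-\int e^{-irt}\partial_t\phi(u,t)\,dt=-ir\int e^{-irt}\phi(u,t)\,dt,\qquad r\in\R,
\]
defines the Fourier transform of a real smooth function. For $j\le d+2$, its derivatives of order $j$ at $\xi\ne0$ are bounded by $C\|e\|_{C^{d+2}}|\xi|^{1-j}(1+|\xi|)^{-d-2}$. In a smooth dyadic decomposition, the frequencies $|\xi|\asymp r$ therefore contribute at most
\[
C\|e\|_{C^{d+2}}\,r^{d+1}(1+r)^{-d-2}(1+r|x|)^{-d-2}
\]
to $|f_e(x)|$. Summing over $r\in2^{\mathbb Z}$ gives the bound in (\ref{inverse}). The projection of $f_e$ on $u$ is $-\partial_t\phi(u,\cdot)$, which gives the two equalities.

\paragraph{Step II} We show that any smooth $w>0$ on $\Sd$ is a $C^{d+2}$ limit of functions $\cM g_\eps$ with $g_\eps\ge0$ in $C_c^\infty(\R^d)$. Let $x(v)\in\partial K$ have outer normal $v$, and put $D(u,v)=1-\sca{x(v)}u/h_K(u)$. This function is smooth and, the curvature being positive, $D(u,v)\asymp|u-v|^2$.

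Let $a>0$ be smooth on $\Sd$, let $\eta$ be a smooth probability density supported in $[1,2]$, and set $\zeta(r)=\int_r^\infty\eta$. For small $\eps$, the image of $\eps^{1-d}a(v)\eta(s)\,dv\,ds$ under $(v,s)\mapsto x(v)/(1-\eps^2s)$ has a density $g_\eps\in C_c^\infty$, and
\[
\cM g_\eps(u)=\eps^{1-d}\int_{\Sd}a(v)\,\zeta(D(u,v)/\eps^2)\,dv .
\]
In local coordinates substitute $v=u+\eps z$. Only bounded $z$ contribute, and by Taylor's formula $D(u,u+\eps z)/\eps^2$ is smooth up to $\eps=0$. Hence $\cM g_\eps\to a\,c_K$ with all derivatives, for a smooth $c_K>0$ independent of $a$. Choose $a=w/c_K$.

\paragraph{Step III} Apply Step II to $w=1-\cM p_1$ and Step I to $e=w-\cM g_\eps$. For small $\eps$, the function $f=p_1+g_\eps+f_e$ satisfies $\cM f=1$ and $f\ge p_1/2$. As $\alpha>1/2$, we can fix $M>0$ with
\[
1+M/2>(1-\alpha)\Big(M+\int f\Big).
\]
For large $\lambda$, Step I applied to $e'=M(\frac12-\cM p_\lambda)$ gives $|f_{e'}|\le p_1/4$. Then $\tilde f=f+Mp_\lambda+f_{e'}$ is positive, has integral $M+\int f$, and satisfies $\cM\tilde f=1+M/2$.

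Add a non-negative smooth function supported inside $K$ so as to raise the integral to $(1+M/2)/(1-\alpha)$, then normalize. We get $F(u,h_K(u))=\alpha$. The density is smooth, positive and at most $Cp_1$, so $\partial_tF$ is continuous and positive. \qed

\subsection{Preliminaries to the proof of the main theorem}

We work on $\S_2$, with uniform probability $\sigma$ and Laplacian $\Delta_S$. Let $W^k$ be the Sobolev space with norm $(\sum_l(1+l)^{2k}\|a^{(l)}\|_2^2)^{1/2}$, where $a^{(l)}$ is the spherical harmonic component of degree $l$ of $a$. We fix
\[
\delta=1/100,\qquad W=W^{3/2+\delta}\subset C(\S_2).
\]
Let $Ra(u)$ be the average of $a$ on the great circle $u^\perp$. For $0<s\le1$ define
\[
J_sa(u)=\int\frac{a(\theta)\,\sigma(d\theta)}{\sqrt{1+s^2}-\sca\theta u},\qquad
S_sa(u)=\int\frac{a(\theta)\,\sigma(d\theta)}{\sqrt{s^2+\sca\theta u^2}} .
\]
Averaging the first kernel on a great circle gives $S_s=RJ_s$. Taking $z=\theta/s$ shows that
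\begin{equation}\label{cost}
a\ge0\quad\Longrightarrow\quad S_sa\in\cC\ \text{ with mass }\|a\|_1/s .
\end{equation}
The operator $S_s$ annihilates odd functions, and multiplies the harmonics of even degree $l$ by a number $\lambda_l(s)$. By Section \ref{tools}, for any $\beta\in(0,1)$,
\begin{equation}\label{mult}
\begin{aligned}
|\lambda_l(s)|&\le C_\beta(1+l)^{-1/2-\beta}s^{-\beta}&&\text{for all }l,\\
|\lambda_l(s)|&\ge C^{-1}(1+l)^{-1/2}&&\text{for }l\le1/s .
\end{aligned}
\end{equation}
The first proposition repairs errors of either sign.

\begin{proposition}\label{repair}
There is a constant $C_0$ such that $e+C_0\|e\|_W\in\cC$ for every even $e\in W$.
\end{proposition}

\begin{proof}
Let $\|e\|_W=1$. Write $e=\sum e_n$ over $n=1,2,4,\dots$, where $e_1$ is constant and, for $n\ge2$, $e_n$ has degrees in $(n/2,n]$. By (\ref{mult}), $e_n=S_{1/n}a_n$ for a polynomial $a_n$ of degree at most $n$ with $\|a_n\|_2\le Cn^{-1-\delta}$.

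We majorize $|a_n|$ at the coarser scale $r=n^{-1+\delta/2}$. Cover $\S_2$ by caps $B_i$ of radius $r$ whose doubles have bounded overlap. Take smooth $\chi_i\ge\1_{B_i}$ supported in these doubles, with $|\nabla^k\chi_i|\le Cr^{-k}$ for $k\le2$. Put $M_i=\sup_{B_i}|a_n|$ and $A_n=\sum_iM_i\chi_i\ge|a_n|$. The Sobolev inequality on caps of radius $1/n\le r$ yields
\[
\sum_iM_i^2\le Cn^2\sum_{k=0}^2n^{-2k}\|\nabla^ka_n\|_2^2\le Cn^{-2\delta}.
\]
Thus $\|A_n\|_{W^k}\le Cr^{1-k}n^{-\delta}$ for $k=0,2$, and by interpolation for $k=1+\delta$. From (\ref{mult}) with $\beta=\delta^2/4$ we deduce
\[
n\|a_n+A_n\|_1\le Cn^{-\delta/2},\qquad
\|S_{1/n}A_n\|_W\le Cn^{\delta^2/4}(rn)^{-\delta}=Cn^{-\delta^2/4}.
\]

Fix $n_0$, independent of $e$, such that the last bounds add up to at most $1/2$ over the dyadic $n>n_0$. For $n\le n_0$ replace $A_n$ by the constant $\|a_n\|_\infty\le C$. Then
\[
e=\sum_nS_{1/n}(a_n+A_n)-\sum_{n\le n_0}S_{1/n}A_n+e',\qquad e'=-\sum_{n>n_0}S_{1/n}A_n .
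\]
By (\ref{cost}) the first sum is in $\cC$, with mass at most $C$. The second is a constant in $[0,C]$. The function $e'$ is even and $\|e'\|_W\le1/2$. Apply the same decomposition to $e'$, and so on. The masses and the constants are bounded by geometric series, and the remainders tend to $0$ uniformly.
\end{proof}

A function on $\S_2$ is \emph{semiconcave} if, in smooth local coordinates, it is the sum of a concave function and a smooth one. Such a function is Lipschitz, and the notion does not depend on the coordinates. In a chart given by central projection, $h_K$ is a convex function times a smooth positive one. Bounding second differences by Taylor's formula, we see that
\begin{equation}\label{semi}
u\mapsto\Theta(u,h_K(u),h_K(-u))\ \text{ is semiconcave}
\end{equation}
whenever $\Theta$ is smooth and non-increasing in its last two variables near the values taken.

Let $g$ be even and semiconcave. For a large constant $C_g$, the distribution $\nu=C_g-\Delta_Sg$ is a positive measure. By Lemma \ref{gain}, $R\nu$ has an even density $b$ such that
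\begin{equation}\label{layers}
b=\sum_{j\ge0}b_j,\qquad b_j\ge0,\qquad\|b_j\|_1\le C2^{-j/12},\qquad\|b_j\|_{W^{2\delta}}\le C2^{j/2}.
\end{equation}
For $0<r\le1$ put $V_r=\int_0^rS_sb\,ds$. The mass given by (\ref{cost}) for this representation is $\|b\|_1\int_0^rds/s$, which diverges. The second proposition removes the divergence.

\begin{proposition}\label{truncate}
After modifying $V_r$ on a null set, $g-V_r$ is even and $C^\infty$, and $V_r+\eta\in\cC$ for every $\eta>0$. In particular $g+C\in\cC$ for some constant $C$.
\end{proposition}

\begin{proof}
By (\ref{loginv}), $g(u)$ differs by a constant from $-\int\log|\sca\theta u|\,b(\theta)\,\sigma(d\theta)$ almost everywhere. The first claim then follows from
\[
-\log|y|=\int_0^r\frac{ds}{\sqrt{s^2+y^2}}-\log\big(r+\sqrt{r^2+y^2}\big).
\]
Let $0<\eps<r$ and $s_j=\eps2^{-j/\delta}$, and split
\[
V_r=\sum_j\int_{s_j}^rS_sb_j\,ds+\sum_j\int_0^{s_j}S_sb_j\,ds .
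\]
By (\ref{cost}) and (\ref{layers}) the first sum is in $\cC$, with mass $\sum_j\|b_j\|_1\log(r/s_j)<\infty$. By (\ref{mult}) with $\beta=1-\delta$, the norm in $W$ of the second is at most
\[
C\sum_js_j^\delta\|b_j\|_{W^{2\delta}}\le C\eps^\delta .
\]
Taking $\eps$ small, Proposition \ref{repair} gives $V_r+\eta\in\cC$. Applied to $g-V_r$, it also gives the last claim.
\end{proof}

\subsection{Proof of the main theorem for $d\le3$}

\paragraph{Step I} \textit{(Proof of Theorem \ref{mixture}).} The function $g=1/\|\cdot\|$ on $\S_2$ is even, and semiconcave by (\ref{semi}). We must find $\eta>0$ with
\begin{equation}\label{strict}
g-\eta\in\cC .
\end{equation}
Since $R$ is a bijection on even smooth functions, $g-V_r=Rf_r$ with $f_r$ even and smooth. As $S_s=RJ_s$, we have $f_r=f_1+\int_r^1J_sb\,ds$. When $r\downarrow0$, $f_r$ increases to
\[
f_0(u)=f_1(u)+\int G(u,\theta)b(\theta)\,\sigma(d\theta),
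\]
where
\[
G(u,\theta)=\int_0^1\frac{ds}{\sqrt{1+s^2}-\sca\theta u}\asymp\frac1{|u-\theta|}.
\]
Thus $f_0$ is even and integrable, and $Rf_0=g$. By Remark \ref{lower} there is $\eta>0$ such that $f_0\ge4\eta$ almost everywhere.

This inequality holds everywhere. Indeed, the averages of $G(\cdot,\theta)$ on caps centered at $u$ are at most $CG(u,\theta)$. If $f_0(u)<\infty$, dominated convergence shows that $f_0(u)$ is the limit of the averages of $f_0$ on shrinking caps.

The open sets $\{f_r>3\eta\}$ therefore increase to $\S_2$, and by compactness $a=f_r-3\eta\ge0$ for some $r>0$. As $s\to0$ the constant $J_s1$ tends to infinity, while the kernel of $J_s$ stays bounded away from the diagonal. Hence $J_s/J_s1$ is a positive approximate identity. Its multipliers are bounded by $1$ and tend to $1$, so $S_sa/J_s1\to Ra$ in $W$. By (\ref{cost}) and Proposition \ref{repair}, $Ra+\eta\in\cC$. Now (\ref{strict}) follows from Proposition \ref{truncate} and
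\[
g-\eta=(V_r+\eta)+(Ra+\eta).
\]

\paragraph{Step II} \textit{(Proof of Theorem \ref{flat}).} Let $d=3$, $g=1/w_K$ and $k=m_K/w_K$. Since $w_K$ is a norm, (\ref{strict}) holds. Fix $M>\max h_K$. For $i=1,2,3$, the even functions $Mg\pm u_ik$ are of the form (\ref{semi}) with
\[
\Theta(u,p,q)=\frac{M\pm u_i(p-q)/2}{p+q},\quad
\partial_p\Theta=\frac{\pm u_iq-M}{(p+q)^2},\quad
\partial_q\Theta=\frac{\mp u_ip-M}{(p+q)^2}.
\]
They are thus semiconcave, and Proposition \ref{truncate} gives $C_1>0$ with $Mg\pm u_ik+C_1\in\cC$. Adding $(C_1/\eta)(g-\eta)$, we obtain
\[
\Lambda g\pm u_ik\in\cC,\qquad\Lambda=M+C_1/\eta .
\]

Apply Proposition \ref{archi} to these six functions, with $T+1+3\Lambda$ in place of $T$. Translate each measure by $\pm3\Lambda$ along the $i$-th axis, with the matching sign, and call $\mu$ the sum. For $|t|\le T+1$,
\begin{align*}
\mu\{x:\sca xu\le t\}-\tfrac12\mu(\R^3)
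&=\sum_{i,\pm}(t\mp3\Lambda u_i)(\Lambda g(u)\pm u_ik(u))\\
&=6\Lambda\,(t\,g(u)-k(u)).
\end{align*}
Normalize $\mu$, then convolve it with an even $C^\infty$ probability density supported in the unit ball. The right-hand side is affine in $t$, so the convolution does not change it for $|t|\le T$. If $d<3$, start from $K\times[-1,1]^{3-d}$ and project on $\R^d$ before convolving.

\paragraph{Step III} \textit{(Adjusting the level).} In Theorem \ref{flat} we have $2cT\le w_K$, because $0\le F\le1$. Choose $T>\max h_K$ so large that $c<2\alpha-1$. The resulting law $P_0$ gives mass $(1-c)/2>1-\alpha$ to each half-space $\{x:\sca xu>h_K(u)\}$.

Let $P_1$ have a smooth density compactly supported in the interior of $K$. Put $p=2(1-\alpha)/(1-c)\in(0,1)$ and $P=pP_0+(1-p)P_1$. Near the graph of $h_K$, this law satisfies
\[
F(u,t)=\alpha+pc\,\frac{t-h_K(u)}{w_K(u)} .
\]
This proves Theorem \ref{main}(i). \qed

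\subsection{Proof of the main theorem for $d\ge4$}

By projection we may assume $d=4$. Suppose that $X=(X_1,X_2)\in\mathbb C^2$ and $\alpha\in(0,1)$ satisfy
\begin{equation}\label{weak}
\P(\sca Xu>h_{K_*}(u))\le1-\alpha\le\P(\sca Xu\ge h_{K_*}(u)),\qquad u\ne0,
\end{equation}
as they do if the law of $X$ realizes $K_*$.

\paragraph{Step I} \textit{(Averaging on tori).} Let $\theta_1,\theta_2$ be independent uniform angles, independent of $X$. Put $\xi_j=\re(X_je^{-i\theta_j})$ and $\xi=\xi_1+\xi_2-1$. Given $X$, the $\xi_j$ are independent and distributed as $|X_j|\cos\theta_j$. Any fixed linear combination of them is conditionally atomless or zero, so it equals $1$ with probability $0$.

For $0\le s\le1$, we have $h_{K_*}=1$ at $((1-s)e^{i\theta_1},e^{i\theta_2})$ and at $(e^{i\theta_1},(1-s)e^{i\theta_2})$. Averaging (\ref{weak}) gives
\begin{equation}\label{tori}
\P(\xi>s\xi_j)=1-\alpha,\qquad0\le s\le1,\ j=1,2 .
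\end{equation}

\paragraph{Step II} \textit{(A singular weight).} For $\eps>0$ let $\Gamma_\eps(v)=\eps^{-1}\arctan(\eps v)$ and
\[
Z_j=\int_0^\infty(\1_{\xi>0}-\1_{\xi>s\xi_j})\,\frac{ds}{s^2+\eps^2}.
\]
By (\ref{tori}), $\E Z_j\le\int_1^\infty s^{-2}ds=1$. Write $\xi_j^\pm$ for the positive and negative parts. Direct integration gives $Z_j=\Gamma_\eps(\xi_j^+/\xi)$ if $\xi>0$, and $Z_j=\Gamma_\eps(\xi_j^-/\xi)$ if $\xi<0$. Hence
\[
Z_1+Z_2=\sum_j\Gamma_\eps(\xi_j^-/\xi)+U_\eps,\qquad
U_\eps=\1_{\xi>0}\sum_j\big(\Gamma_\eps(\xi_j^+/\xi)-\Gamma_\eps(\xi_j^-/\xi)\big).
\]
Lemma \ref{arcsine}, applied conditionally on $X$, gives $\E\Gamma_\eps(\xi_j^-/\xi)\ge-1$. Therefore $\E U_\eps\le4$.

\paragraph{Conclusion} On $\{\xi>0\}$ we have $\xi_1^+\ge\xi_2^-$ and $\xi_2^+\ge\xi_1^-$, so $U_\eps\ge0$. On this event, $U_\eps\to(\xi_1+\xi_2)/\xi\ge1/\xi$ as $\eps\to0$. By Fatou's lemma,
\[
\E(\1_{\xi>0}/\xi)\le4 .
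\]
However $\P(\xi>0)=1-\alpha>0$, so $|X_1|+|X_2|>1$ with positive probability. Given such an $X$, the density of $\xi$ is bounded below near $0$, since an arcsine density is bounded below on its support. Then $\E(\1_{\xi>0}/\xi\mid X)=\infty$, a contradiction. \qed

\paragraph{Proof of Corollary \ref{median}.} For $d\le3$ apply Theorem \ref{main}(i) to the dual unit ball, with $\alpha=3/4$. For $d\ge4$ take a norm whose restriction to $\R^4$ is $h_{K_*}$. If it were a median of $|\sca Xu|$ for all $u$, then the projection of $X$ on $\R^4$, multiplied by an independent random sign, would satisfy (\ref{weak}) with $\alpha=3/4$. \qed

\section{Appendix}

\subsection{Technical lemmas}

The first lemma approximates a second derivative of a convex function by measures carried by graphs of differences of convex functions. This is suggested by Zaj\'{\i}\v{c}ek's theorem \cite{Zaj} that such graphs cover the points of non-differentiability.

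\begin{lemma}\label{gain}
Let $g$ be semiconcave on $\S_2$ and $\nu=C_g-\Delta_Sg\ge0$. Then $R\nu$ has a density $b$ satisfying (\ref{layers}).
\end{lemma}

\begin{proof}
Constants may depend on $g$, and $0<\tau\le1/2$. Let $\Pi_\tau$ be the Poisson operator, with multipliers $e^{-\tau l}$ and kernel $p_\tau(u,\theta)=(1-e^{-2\tau})|u-e^{-\tau}\theta|^{-3}$. From this formula,
\[
p_\tau\le C\tau^{-2},\qquad|\nabla p_\tau|\le Cp_\tau/\tau,\qquad\int|u-\theta|\,p_\tau(u,\theta)\,\sigma(d\theta)\le C\tau|\log\tau| .
\]
The last bound gives, for $f$ of bounded variation,
\begin{equation}\label{bv}
\|f-\Pi_\tau f\|_1\le C\tau|\log\tau|\int|\nabla f| .
\end{equation}
Put $D_\tau=\Pi_\tau-\Pi_{2\tau}=(I-\Pi_\tau)\Pi_\tau$, which commutes with $R$. The multipliers of $R$ are $O(l^{-1/2})$, so for any signed measure $\mu$,
\begin{equation}\label{half}
\|D_\tau R\mu\|_1\le\|D_\tau R\mu\|_2\le C\tau^{1/2}\|\Pi_\tau\mu\|_2 .
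\end{equation}
Steps I to III prove that
\begin{equation}\label{besov}
\|D_\tau R\nu\|_1\le C\tau^{1/6}.
\end{equation}

\paragraph{Step I} \textit{(Localization).} Use a partition of unity, charts given by central projection, and the identity $2\partial_1\partial_2=(\partial_1+\partial_2)^2-\partial_1^2-\partial_2^2$. This writes $\nu$ as a bounded function plus finitely many measures of the form $\chi\,\partial_y^2\phi$. Here $(x,y)\in[0,1]^2$ are affine coordinates in a chart, $\chi\in C_c^\infty((0,1)^2)$, and $\phi$ is convex and $1$-Lipschitz. Measures on the square are identified with their images on $\S_2$, under which segments become arcs of great circles. The bounded function is handled by (\ref{half}), so we consider one measure $\chi\,\partial_y^2\phi$.

\paragraph{Step II} \textit{(Reduction to curves).} Let $M\ge1$ be an integer, $\rho=2/M$ and $v_k=-1+k\rho$. For $0\le k<M$ define
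\[
\phi^*(x,v)=\max_{0\le y\le1}(vy-\phi(x,y)),\qquad
\gamma_k(x)=\frac{\phi^*(x,v_{k+1})-\phi^*(x,v_k)}\rho .
\]
The function $\phi^*(\cdot,v)$ is concave and $1$-Lipschitz, so the measure $\gamma_k''$ has total variation at most $2M$. Also $\gamma_k(x)$ is the average, over $v\in[v_k,v_{k+1}]$, of the maximizer in the definition of $\phi^*$. Hence, for almost all $(x,y)$, we have $\gamma_k(x)<y$ if $v_{k+1}\le\partial_y\phi(x,y)$, and $\gamma_k(x)>y$ if $v_k\ge\partial_y\phi(x,y)$. The function
\[
e(x,y)=\partial_y\phi(x,y)+1-\rho\sum_k\1_{\gamma_k(x)<y}
\]
therefore satisfies $|e|\le\rho$. Let $\mu_\gamma$ be the measure $\chi(x,\gamma(x))\,dx$ on the graph of $\gamma$. Then
\[
\chi\,\partial_y^2\phi=\rho\sum_k\mu_{\gamma_k}+\mu',\qquad\mu'=\chi\,\partial_ye .
\]
The measure $\mu'$ has total variation at most $C$, so $\|\Pi_\tau\mu'\|_1\le C$. An integration by parts gives $\|\Pi_\tau\mu'\|_\infty\le C\rho/\tau$. By (\ref{half}),
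\begin{equation}\label{t1}
\|D_\tau R\mu'\|_1\le CM^{-1/2}.
\end{equation}

\paragraph{Step III} \textit{(Reduction to segments).} Let $\tilde\gamma_k$ be the linear interpolation of $\gamma_k$ on $N$ equal intervals, so that $\int_0^1|\gamma_k-\tilde\gamma_k|\le2M/N^2$. The map $\theta\mapsto p_\tau(\cdot,\theta)$ is $C/\tau$-Lipschitz into $L^1$, and $R$ contracts $L^1$. Hence
\begin{equation}\label{t2}
\|D_\tau R(\mu_{\gamma_k}-\mu_{\tilde\gamma_k})\|_1\le CM/(\tau N^2).
\end{equation}

Each of the $N$ pieces of $\mu_{\tilde\gamma_k}$ is a measure $\omega(\varphi)\,d\varphi$ on a great circle, where $\omega$ has supremum and variation at most $C$. Take this circle as the equator, with longitude $\varphi$ and colatitude $\vartheta$. The transform by $R$ of this piece has the density
\[
\frac{2\,(\omega(\varphi+\pi/2)+\omega(\varphi-\pi/2))}{\sin\vartheta}
\]
with respect to $\sigma$. Replacing $\sin\vartheta$ by $\max(\sin\vartheta,\tau)$ changes it by at most $C\tau$ in $L^1$, and produces a function of variation at most $C|\log\tau|$. By (\ref{bv}),
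\begin{equation}\label{t3}
\|D_\tau R\mu_{\tilde\gamma_k}\|_1\le CN\tau\log^2\tau .
\end{equation}
Choose $M=\lceil\tau^{-1/3}\rceil$ and $N=\lceil\tau^{-3/4}\rceil$. Since $\rho M=2$, the bounds (\ref{t1})--(\ref{t3}) give (\ref{besov}).

\paragraph{Step IV} \textit{(The layers).} Summing (\ref{besov}) over $\tau/2,\tau/4,\dots$ shows that $R\nu$ has a density $b\ge0$, with
\[
\|b-\Pi_\tau b\|_1\le C\tau^{1/6},\qquad\|\Pi_\tau b\|_\infty\le C\tau^{-2},\qquad\|\nabla\Pi_\tau b\|_\infty\le C\tau^{-3}.
\]
Let $\psi_0(t)=\min(t,1)$ and $\psi_j(t)=\min(t,2^j)-\min(t,2^{j-1})$ for $j\ge1$, and put $b_j=\psi_j(b)$. For large $j$ we can choose $\tau\asymp2^{-j/2}$ with $\psi_j(\Pi_\tau b)=0$. As $\psi_j$ is $1$-Lipschitz, $\|b_j\|_1\le C2^{-j/12}$.

Since $0\le\psi_j\le2^j$, we also have, for every $\tau$,
\[
\|b_j-\psi_j(\Pi_\tau b)\|_2\le C2^{j/2}\tau^{1/12},\qquad\|\nabla\psi_j(\Pi_\tau b)\|_2\le C\tau^{-3}.
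\]
Take $\tau=n^{-1/4}$ with $n\ge16$. The part of $b_j$ of degree greater than $n$ then has $L^2$ norm at most
\[
C2^{j/2}\tau^{1/12}+C\tau^{-3}/n\le C2^{j/2}n^{-1/48}.
\]
As $\|b_j\|_2\le C2^{j/2}$ and $2\delta<1/48$, this proves (\ref{layers}).
\end{proof}

\begin{lemma}\label{arcsine}
Let $\xi_1=a\cos\theta_1$ and $\xi_2=b\cos\theta_2$, with $a,b\ge0$ and independent uniform angles, and let $\xi=\xi_1+\xi_2-1$. Then $\E\,\Gamma_\eps(\xi_2^-/\xi)\ge-1$ for every $\eps>0$.
\end{lemma}

\begin{proof}
Put $N=\xi_2^-$. Only the event $\{N>0\}$ contributes, and on it $\xi=\xi_1-1-N$. If $a\le1$ then $|N/\xi|\le1$, and the claim follows from $|\Gamma_\eps(v)|\le|v|$.

Let $a>1$. On $\{N>0\}$, with $w=1+i\tau$,
\[
\Gamma_\eps(N/\xi)=\frac1\eps\int_0^\eps\frac{N\xi\,d\tau}{\xi^2+\tau^2N^2}
\]
and
\[
\frac{N\xi}{\xi^2+\tau^2N^2}\ge\frac{N\xi-\tau^2N^2}{\xi^2+\tau^2N^2}=-\re\frac{wN}{1+wN-\xi_1}.
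\]
It thus suffices to prove $\E(\re\Phi(wN)\1_{N>0})\le1$ for all $\tau>0$, where, in the upper half-plane,
\[
\Phi(z)=\E\frac z{1+z-\xi_1}=\frac z{\sqrt{(1+z)^2-a^2}} .
\]
The function $\Phi-1$ is $O(1/|z|)$ at infinity and has only inverse square root singularities on $\R$. It belongs to the Hardy space $H^{3/2}$, so $\re\Phi$ is the Poisson integral of its boundary value
\[
\phi(t)=\frac{|t|}{\sqrt{(1+t)^2-a^2}}\,\1_{|1+t|>a}.
\]
By scaling, $\re\Phi(wN)$ is an average of $\phi(tN)$ over $t\in\R$, against a probability density which depends only on $\tau$. It remains to bound $\E\phi(tN)$ for $t\ne0$.

Put $c=a-1$ if $t>0$, and $c=a+1$ if $t<0$. Then $\phi(t)=0$ for $|t|\le c$. For $|t|>c$,
\[
(1+t)^2-a^2=(|t|-c)(|t|+c+2\operatorname{sgn}t)\ge\tfrac12(t^2-c^2),
\]
because $|t|+c\ge4$ when $t<0$. Let $B=|t|b$. If $B\le c$ then $\phi(tN)=0$. Otherwise $|t|N$ has the density $1/(\pi\sqrt{B^2-y^2})$ on $(0,B)$, besides an atom at $0$, and
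\[
\E\phi(tN)\le\frac{\sqrt2}\pi\int_c^B\frac{y\,dy}{\sqrt{(y^2-c^2)(B^2-y^2)}}=\frac{\sqrt2}2<1 .\qedhere
\]
\end{proof}

\subsection{Tools used in the proof of the main theorem}\label{tools}

Let $L_l$ be the Legendre polynomial of degree $l$. By the Funk--Hecke formula \cite{Gro}, a kernel $\kappa(\sca\theta u)$ on $\S_2$ has the multipliers $\frac12\int_{-1}^1\kappa L_l$. The operator $R$ is positive and self-adjoint, $R1=1$, and $R$ extends to measures by duality. It annihilates odd functions. For even $l$ its multiplier is
\[
L_l(0)=(-1)^{l/2}\frac{(l-1)!!}{l!!},\qquad|L_l(0)|\asymp(1+l)^{-1/2}.
\]

By the formulas of Neumann and Heine for Legendre functions of the second kind \cite[\S14.12]{NIST}, the multiplier of $J_s$ is
\[
q_l(s)=\frac12\int_{-1}^1\frac{L_l(y)\,dy}{\sqrt{1+s^2}-y}=\int_0^\infty\big(\sqrt{1+s^2}+s\cosh t\big)^{-l-1}dt .
\]
For $0<\beta<1$ the last integrand is at most $(1+(l+1)s\cosh t)^{-1}\le((l+1)s\cosh t)^{-\beta}$. For $t\le1$, $s\le1$ and $l\le1/s$ it is at least $(1+3s)^{-l-1}\ge e^{-6}$. Since $\lambda_l(s)=L_l(0)q_l(s)$, this proves (\ref{mult}).

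For even $l\ge2$ and $p>-1$ one has \cite[\S18.17]{NIST}
\[
\int_0^1y^pL_l(y)\,dy=\frac{p(p-2)\cdots(p-l+2)}{(p+1)(p+3)\cdots(p+l+1)} .
\]
Differentiating at $p=0$ shows that the operator $\mathcal L$ with kernel $-\log|\sca\theta u|$ has the multiplier $1/(l(l+1)L_l(0))$. Also $\mathcal L1=1$. Hence, for even continuous $g$, in the sense of distributions,
\begin{equation}\label{loginv}
\mathcal LR(C_g-\Delta_Sg)=g+C_g-\int g\,d\sigma .
\end{equation}

\begin{theorem}[Gardner \cite{Gar}; in this form, {\cite[Theorem 1]{GKS}}]
Let $B$ be the unit ball of a norm on $\R^3$, with $C^\infty$ boundary, and let $A_\theta(t)$ be the area of $\{x\in B:\sca x\theta=t\}$. Then $1/\|\cdot\|=Rf$ on $\S_2$, where
\[
f(\theta)=\frac1{2\pi}\int_0^\infty\frac{A_\theta(0)-A_\theta(t)}{t^2}\,dt .
\]
\end{theorem}

\begin{remark}\label{lower}
The integrand is non-negative by Brunn's theorem. If $B$ lies between the centered balls of radii $r_1<r_2$, keeping only $t>r_2$ gives $f\ge r_1^2/(2r_2)$. For an even smooth $\psi\ge0$, the integral $\int f\psi\,d\sigma=\int\|u\|^{-1}R^{-1}\psi(u)\,\sigma(du)$ is continuous under uniform convergence of norms. By approximation, for an arbitrary norm, any even $f\in L^1$ with $Rf=1/\|\cdot\|$ is bounded below by a positive constant almost everywhere.
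\end{remark}

\end{document}
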